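# Generalized games without Hausdorff lower semicontinuity: two players versus three

Claude

*Autonomous unpublished manuscript*

**Abstract** Cubiotti and Yao proved the existence of Nash equilibria for generalized games in normed spaces whose constraints are Hausdorff lower semicontinuous and have closed convex values with interior points, each meeting a fixed finite-dimensional compact set. We ask whether the need for Hausdorff lower semicontinuity depends on the number of players, and we show that it does. Keep their other assumptions and require only ordinary lower semicontinuity. Then a two-player game in separable Banach spaces always has feasible multistrategies. It also has an equilibrium if one of the players always has a best reply in his finite-dimensional set. Both conclusions fail with three players, even if the third is one-dimensional, and both fail with two players in incomplete spaces. The condition on best replies cannot be omitted.

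**Keywords** Generalized game · Nash equilibria · Lower semicontinuity · Coincidence points · Baire category

## 1 Introduction

Consider $N$ players. Player $i$ has a nonempty strategy set $X_i$ in a real normed space $E_i$, a utility $p_i:X\to\mathbb R$ and a constraint multifunction $F_i:X_{-i}\to2^{X_i}$, where $X:=\prod_jX_j$ and $X_{-i}:=\prod_{j\ne i}X_j$. The *feasible set* of this generalized game is

$$\Delta:=\{x\in X:\ x_i\in F_i(x_{-i})\text{ for all }i\}.$$

A *best reply* of player $i$ to $x_{-i}$ is a maximizer of $p_i(x_{-i},\cdot)$ over $F_i(x_{-i})$. A point $x\in\Delta$ is a *generalized Nash equilibrium* if each $x_i$ is a best reply to $x_{-i}$.

Let $V_i$ be the affine hull of $X_i$. Let $K_i^{(1)}\subseteq K_i^{(2)}\subseteq X_i$ be nonempty compact sets, the smaller one finite-dimensional and the larger one convex. We shall work with the following conditions, understood for all $i$:

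- (i) $X_i$ is closed and convex;
- (ii) $p_i$ is continuous;
- (iii) $p_i$ is concave in $x_i$;
- (iv) $F_i$ is lower semicontinuous, and its values are closed and convex;
- (v) every value of $F_i$ has nonempty interior in $V_i$;
- (vi) every value of $F_i$ meets $K_i^{(1)}$;
- (vii) $\Delta$ is closed;
- (viii) if $x\in\Delta\setminus\prod_jK_j^{(2)}$, then $p_j(x_{-j},y_j)>p_j(x)$ for some $j$ and some $y_j\in F_j(x_{-j})\cap K_j^{(1)}$.

The classical theory, starting with Debreu [7], also requires upper semicontinuous constraints. Cubiotti [5] replaced this requirement by (vii) in finite dimensions. Cubiotti and Yao [6, Theorem 1.1] then proved that (i)–(viii) yield an equilibrium in arbitrary normed spaces, provided that the $F_i$ are *Hausdorff* lower semicontinuous. (They assume $\Delta$ compactly closed, which is equivalent to (vii) in a normed space.)

The stronger continuity ensures that an interior point of one value of $F_i$ belongs to all nearby values. Ordinary lower semicontinuity does not ensure this [10], and it is asked in [6, Sect. 4] whether it nevertheless suffices for the theorem. Other results with merely lower semicontinuous constraints assume compactness of the strategy sets or of the ranges of the constraints [2,3,15], or finite dimension [4]. They do not cover the present setting, since a set with interior points in an infinite-dimensional space is not relatively compact.

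In all these results, two players are treated in the same way as any other finite number. Here we ask: *does the continuity required of the constraints depend on the number of players?* We have not found this question in the literature. The answer is affirmative, already for the existence of a feasible point.

**Theorem 1.1** *Let $N=2$, and let $E_1,E_2$ be separable Banach spaces. Assume (i), (iv) and (v) for both players, and (vi) for at least one of them. Then $\Delta\neq\emptyset$. In fact, $\Delta$ is dense in some nonempty open subset of $V_1\times V_2$.*

This is a coincidence theorem in which neither multifunction is assumed to have closed graph, open fibres or relatively compact range. To pass to equilibria, call player $i$ *confined* if, for every $x_{-i}\in X_{-i}$, he has a best reply in $K_i^{(1)}$.

**Theorem 1.2** *Let $N=2$, and let $E_1,E_2$ be separable Banach spaces. Assume (i)–(viii), where quasiconcavity may replace concavity in (iii). If at least one player is confined, then the game has a generalized Nash equilibrium.*

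The number of players, the completeness of the spaces and the confinement condition all matter.

**Theorem 1.3** *For each of the following descriptions there is a game which fits it and satisfies (i)–(viii).*

- (a) *$N=3$, $E_1=E_2=\ell_2$, $E_3=\mathbb R$, all players are confined, and $\Delta=\emptyset$.*
- (b) *$N=2$, $E_1=E_2$ is an incomplete separable inner product space, both players are confined, and $\Delta=\emptyset$.*
- (c) *$N=2$, $E_1=E_2$ is a separable Hilbert space, and there is no generalized Nash equilibrium.*

By adding dummy players, we see that (a) extends to all $N\ge3$ and that the question of [6] has a negative answer for every $N\geq2$.

Section 2 collects the selection theorems that we need. The three theorems are proved in Sects. 3, 4 and 5, and Sect. 6 contains some consequences and open points.

## 2 Preliminaries

A multifunction $\Phi:S\to2^Y$ is lower semicontinuous if $\Phi^-(A):=\{s:\Phi(s)\cap A\ne\emptyset\}$ is open for every open $A\subseteq Y$. For metric spaces and nonempty values, this means that whenever $s_n\to s$ and $y\in\Phi(s)$, there are $y_n\in\Phi(s_n)$ with $y_n\to y$. The property is preserved by taking closures of the values and by intersecting with a multifunction whose graph is open. When $Y$ is normed, Hausdorff lower semicontinuity is the stronger requirement that $\sup_{y\in\Phi(s)}d(y,\Phi(s'))\to0$ as $s'\to s$.

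Products carry the maximum norm, except in the Hilbert spaces of Sect. 5. We put $t^+:=\max\{t,0\}$. For a subset $Z$ of a product of two sets, we put $Z_y:=\{x:(x,y)\in Z\}$. We shall often use the fact that the interior of a convex set, if nonempty, is dense in that set.

**Proposition 2.1** (Michael [11]) *Let $S$ be a metric space, $E$ a Banach space, and $\Phi:S\to2^E$ a lower semicontinuous multifunction with nonempty closed convex values. Every continuous selection of $\Phi$ defined on a closed, possibly empty, subset of $S$ extends to a continuous selection on $S$.*

A nonempty space is *$n$-connected* if every continuous map into it from a sphere of dimension at most $n$ is null-homotopic. It is *weakly contractible* if this holds for all $n$. A family of subsets of $Y$ is *equi-locally $n$-connected* if each neighborhood $U$ of a point of their union contains a neighborhood $U'$ of that point with the following property: for every member $A$ of the family, all continuous maps from spheres of dimension at most $n$ into $A\cap U'$ are null-homotopic in $A\cap U$.

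**Proposition 2.2** (Michael [12]; see also [14]) *Let $S$ be paracompact with $\dim S\le n+1$, and let $Y$ be completely metrizable. A lower semicontinuous multifunction $\Psi:S\to2^Y$ has a continuous selection if its values are closed, are $n$-connected, and form an equi-locally $n$-connected family.*

We use it in the following form.

**Proposition 2.3** *Let $K$ be a compact subset of a finite-dimensional normed space, $E$ a Banach space, and $\Phi:K\to2^E$ a lower semicontinuous multifunction with closed convex values. Let $Z\subseteq E\times K$ be closed, and suppose that each $\Phi(k)\setminus Z_k$ is weakly contractible. Then $\Phi$ has a continuous selection $f$ such that $(f(k),k)\notin Z$ for all $k\in K$.*

*Proof* The set $Y:=(E\times K)\setminus Z$ is open in a complete metric space, hence completely metrizable. The multifunction $\Psi(k):=(\Phi(k)\times\{k\})\cap Y$ is lower semicontinuous, with weakly contractible values closed in $Y$. Every sufficiently small ball around a point of $Y$ misses $Z$, so it meets each value of $\Psi$ in a convex set. Thus Proposition 2.2 applies. □

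The genericity argument in Step 1 below is in the tradition of Fort [8]. The approximation property in Step 2 is that of a $Z$-set, and selections avoiding such sets are due to Michael [13] and Gutev and Valov [9]. The new point is that the absence of feasible multistrategies in a two-player game produces $Z$-sets.

## 3 The proof of Theorem 1.1

We may suppose that (vi) holds for player 2, and we put $K:=\operatorname{co}K_2^{(1)}$. After translations, each $V_i$ is a linear subspace of $E_i$. By (v), $X_i$ contains a closed ball of $V_i$. This ball is closed in $X_i$, hence complete, so $V_i$ is a Banach space. We may therefore assume that $E_i=V_i$.

Extend the constraints by setting $F_1(y):=X_1$ for $y\in E_2\setminus X_2$ and $F_2(x):=X_2$ for $x\in E_1\setminus X_1$. Since the $X_i$ are closed, this preserves the hypotheses, and it does not change $\Delta$.

Let $\mathcal B_i$ be a countable base of $E_i$ consisting of open balls. For $U\in\mathcal B_1$ and $W\in\mathcal B_2$, put

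$$S_U:=\{y\in E_2:U\subseteq F_1(y)\},\qquad T_W:=\{x\in E_1:W\subseteq F_2(x)\}.$$

By (v), the sets $T_W$ cover $E_1$. The boundary of a closed set is nowhere dense, so by Baire's theorem

$$R:=E_2\setminus\bigcup_{U\in\mathcal B_1}\partial\big(\overline{S_U}\big)$$

is dense in $E_2$. Finally, let $\Gamma\subseteq E_1\times E_2$ be the closure of the graph of $F_2$.

We suppose that $\Delta$ is nowhere dense, and reach a contradiction in four steps.

**Step 1.** We claim that

$$\Gamma_y\cap\operatorname{int}F_1(y)=\emptyset\quad\text{for all }y\in R.\tag{1}$$

Suppose that $x$ belongs to this intersection, and choose $U\in\mathcal B_1$ with $x\in U\subseteq F_1(y)$. Since $y\in S_U\cap R$, we have $y\in O:=\operatorname{int}\overline{S_U}$. Since $(x,y)\in\Gamma$, the open set $U':=U\cap F_2^-(O)$ is nonempty.

For each $x'\in U'$, the set $O$ meets $\operatorname{int}F_2(x')$. Hence $U'$ is covered by the sets $T_W$ with $W\subseteq O$. By Baire's theorem, one such $T_W$ is dense in a nonempty open set $U''\subseteq U'$. The product

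$$(U''\cap T_W)\times(W\cap S_U)$$

is then dense in $U''\times W$. Each of its points $(x',y')$ satisfies $x'\in U\subseteq F_1(y')$ and $y'\in W\subseteq F_2(x')$, so it lies in $\Delta$. This contradicts our assumption and proves (1).

**Step 2.** Fix any $k\in K$, which need not belong to $R$, and a nonempty compact metric space $Q$. We claim that the maps whose range misses $\Gamma_k$ are dense in $C(Q,F_1(k))$ for the uniform metric.

The closed set $\Gamma_k$ is the union of the countably many closed sets

$$A_W:=\overline{\Gamma_k\cap T_W}\qquad(W\in\mathcal B_2).$$

The space $C(Q,F_1(k))$ is complete, and the maps missing $A_W$ form an open subset of it. By Baire's theorem, it suffices to show that this subset is dense for each fixed $W$.

First we prove that

$$A_W\subseteq\Gamma_y\quad\text{whenever }y\in(1-t)k+tW,\quad0<t\le1.\tag{2}$$

Let $x\in\Gamma_k\cap T_W$ and $w\in W$. There are $x_n\to x$ and $k_n\in F_2(x_n)$ with $k_n\to k$. Since $w\in F_2(x)$, there are also $w_n\in F_2(x_n)$ with $w_n\to w$. By convexity, $(1-t)k_n+tw_n\in F_2(x_n)$, so $(x,(1-t)k+tw)\in\Gamma$. As $\Gamma_y$ is closed, (2) follows.

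The sets $(1-t)k+tW$ are open, and they shrink to $k$ as $t\to0$. Choosing points of $R$ in them, we obtain from (1) and (2) a sequence $y_n\to k$ such that

$$A_W\cap\operatorname{int}F_1(y_n)=\emptyset\quad\text{for all }n.\tag{3}$$

Now let $h\in C(Q,F_1(k))$ and $\varepsilon>0$. Cover $h(Q)$ by open balls $B_1,\dots,B_r$ of radius $\varepsilon$ centered in $F_1(k)$. Each $B_l\cap\operatorname{int}F_1(k)$ is a nonempty open subset of $F_1(k)$. By lower semicontinuity, all these sets meet $F_1(y_n)$ when $n$ is large. Fix such an $n$, and choose

$$a_l\in B_l\cap\operatorname{int}F_1(k)\cap\operatorname{int}F_1(y_n)\qquad(l=1,\dots,r).$$

Let $(\varphi_l)$ be a partition of unity on $Q$ subordinate to the sets $h^{-1}(B_l)$. The map $\sum_l\varphi_la_l$ is within $2\varepsilon$ of $h$. Its values lie in the convex set $F_1(k)\cap\operatorname{int}F_1(y_n)$, which misses $A_W$ by (3). The claim is proved.

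**Step 3.** For every $k\in K$, the set $F_1(k)\setminus\Gamma_k$ is weakly contractible.

It is nonempty by Step 2, applied to a one-point space. Let $h$ be a continuous map from a sphere into it. By convexity, $h$ extends to a map from the ball into $F_1(k)$. By Step 2, the extension can be approximated by a map $h'$ into $F_1(k)\setminus\Gamma_k$. The range of $h$ is compact and $\Gamma_k$ is closed, so for a close enough approximation the linear homotopy between $h$ and $h'$ on the sphere misses $\Gamma_k$. Thus $h$ is null-homotopic in $F_1(k)\setminus\Gamma_k$.

**Step 4.** By Proposition 2.3, there is a continuous $f:K\to E_1$ with $(f(k),k)\notin\Gamma$ for all $k\in K$. By compactness, there is $\delta>0$ such that

$$d\big(k,F_2(f(k))\big)\ge\delta\quad\text{for all }k\in K.\tag{4}$$

Put $P(k):=\{y\in K:d(y,F_2(f(k)))<\delta\}$. These sets are convex, and they are nonempty by (vi). The fibres $\{k:y\in P(k)\}$ are open by (iv). By the Fan–Browder theorem [1], a multifunction with these properties from a compact convex set into itself has a fixed point. This contradicts (4). □

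## 4 The proof of Theorem 1.2

We may suppose that player 2 is confined. Replacing $p_i$ by $\arctan p_i$, we may also suppose that the utilities are bounded, since only quasiconcavity will be used. Put

$$K:=\operatorname{co}K_2^{(1)},\qquad v(x):=\max_{y\in F_2(x)}p_2(x,y)\quad(x\in X_1).$$

The function $v$ is lower semicontinuous by (ii) and (iv). Hence, by (vii), the set

$$D:=\{(x,k)\in\Delta:\ k\in K,\ p_2(x,k)\ge v(x)\}$$

is closed. At each point of $D$, player 2 is using a best reply. Suppose that the game has no equilibrium, so that player 1 can improve at each point of $D$.

**Step 1.** We place these improvements in one compact set.

Let $(x,k)\in D$ with $x\in K_1^{(2)}$. By Proposition 2.1, $F_1$ has a continuous selection $h$ with $p_1(h(k),k)>p_1(x,k)$. This inequality persists near $(x,k)$. Hence finitely many selections $h_1,\dots,h_r$ serve for all points of the compact set $D\cap(K_1^{(2)}\times K)$. Since $E_1$ is complete, the set

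$$C:=\overline{\operatorname{co}}\big(K_1^{(2)}\cup h_1(K)\cup\dots\cup h_r(K)\big)\subseteq X_1$$

is compact. At the remaining points of $D$, condition (viii) gives player 1 an improvement in $K_1^{(1)}\subseteq C$.

For $k\in K$, let $c(k)$ maximize $p_1(\cdot,k)$ over the compact set $F_1(k)\cap C$, which is nonempty by (vi). We have shown that

$$p_1(x,k)<p_1(c(k),k)\quad\text{for all }(x,k)\in D.\tag{5}$$

No continuity of $c$ will be needed.

**Step 2.** We construct a continuous selection $f$ of $F_1$ on $X_2$ such that

$$(f(k),k)\notin D\quad\text{for all }k\in K.\tag{6}$$

Let $Z$ be the set of all $(x,k)\in X_1\times K$ for which there exists $z$ with

$$z\in\operatorname{co}(\{x\}\cup C),\qquad(z,k)\in D,\qquad p_1(z,k)\ge p_1(x,k).$$

Clearly $D\subseteq Z$. Each such $z$ has the form $(1-t)x+tc$ with $(t,c)$ in the compact set $[0,1]\times C$. It follows that $Z$ is closed.

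By (5), $c(k)\in F_1(k)\setminus Z_k$. We show that this set is star-shaped about $c(k)$. Let $x\in F_1(k)\setminus Z_k$, and let $x'$ lie on the segment from $x$ to $c(k)$. Suppose that $z\in\operatorname{co}(\{x'\}\cup C)$ and $(z,k)\in D$. Then $z\in\operatorname{co}(\{x\}\cup C)$. From $x\notin Z_k$, (5) and quasiconcavity we obtain

$$p_1(z,k)<\min\{p_1(x,k),\,p_1(c(k),k)\}\le p_1(x',k).$$

Thus $x'\notin Z_k$, as required. Proposition 2.3 now gives a selection on $K$ satisfying (6), and Proposition 2.1 extends it to $X_2$.

**Step 3.** The functions

$$v_n(x):=\inf_{x'\in X_1}\big[v(x')+n\|x-x'\|\big]-\frac1n$$

are continuous, satisfy $v_n<v$, and increase pointwise to $v$. Define

$$F_1^n(y):=\overline{\{x\in F_1(y):\ \|x-f(y)\|<1/n\}},$$

$$F_2^n(x):=\overline{\{y\in F_2(x):\ d(y,K)<1/n,\ p_2(x,y)>v_n(x)\}}.$$

These multifunctions are lower semicontinuous with closed convex values. The set under the first closure contains $f(y)$. The set under the second contains a point of $K_2^{(1)}$, because player 2 is confined. These two sets are relatively open in $F_1(y)$ and $F_2(x)$, respectively, so they have interior points in $V_1$ and $V_2$.

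By Theorem 1.1, there are $x_n\in F_1^n(y_n)$ and $y_n\in F_2^n(x_n)$. In particular, $(x_n,y_n)\in\Delta$. Along a subsequence we have $y_n\to k\in K$, and then $x_n\to f(k)$. By (vii), $(f(k),k)\in\Delta$.

For $n\ge m$ we have $p_2(x_n,y_n)\ge v_m(x_n)$. Letting first $n$ and then $m$ tend to infinity gives $p_2(f(k),k)\ge v(f(k))$. Thus $(f(k),k)\in D$, contrary to (6). □

## 5 The proof of Theorem 1.3

Elements of $\ell_2$ are written $x=(x(0),x(1),\dots)$, and $e_0,e_1,\dots$ is the standard basis. In each example we take $K_i^{(1)}=K_i^{(2)}=:K_i$. Conditions (i)–(iii) will be evident, as will the closedness and convexity of the values. Conditions (vii) and (viii) hold whenever $\Delta=\emptyset$.

### Part (a)

Let $X_1=X_2=\ell_2$, $K_1=K_2=\operatorname{co}\{0,2e_0\}$, $X_3=K_3=[0,3]$ and $p_i(x):=-\|x_i\|$. We write $t$ for $x_3$. For $n\ge1$, put

$$J_n:=[1+2^{-n},1+2^{1-n}],\qquad\xi_n(x):=\frac{x(n)}{\max\{1,x(0)\}}.$$

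For $\{i,j\}=\{1,2\}$, let $F_i(x_j,t)$ consist of all $y\in\ell_2$ such that

$$\begin{aligned}
&y(0)\ge2&&\text{if }t\le1,\\
&y(0)\le1&&\text{if }t\ge2,\\
&y(n)\ge\big(\xi_n(x_j)+1/n\big)\,y(0)&&\text{for every }n\text{ with }t\in J_n.
\end{aligned}\tag{7}$$

With $s:=\min\{x_1(0),x_2(0)\}$ and $\sigma:=2\min\{1,(s-1)^+\}$, put $F_3(x_1,x_2):=[\sigma,\sigma+1]$.

The multifunction $F_3$ is continuous, and player 3 is confined. At most two inequalities in (7) are imposed at any point, and their normals are linearly independent. This gives (v). The best reply of players 1 and 2 is $2e_0$ if $t\le1$, and $0$ otherwise. So they are confined too, and (vi) holds.

To check lower semicontinuity, let $(x_j^m,t_m)\to(x_j,t)$ and $y\in F_i(x_j,t)$. For large $m$, a bound on $y(0)$ imposed at $t_m$ is also imposed at $t$. For the at most two indices $n$ with $t_m\in J_n$, replace $y(n)$ by

$$\max\big\{y(n),\ \big(\xi_n(x_j^m)+1/n\big)y(0)\big\}.$$

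This gives $y^m\in F_i(x_j^m,t_m)$ for large $m$. If $t\ne1$, the indices involved eventually satisfy $t\in J_n$, so $y^m\to y$. If $t=1$, the indices involved tend to infinity. Then again $y^m\to y$, because $y(n)\to0$ and $|\xi_n(x_j^m)|\le|x_j(n)|+\|x_j^m-x_j\|$.

Suppose that $(x_1,x_2,t)\in\Delta$. Then

$$s\le1\ \Longrightarrow\ t\le1\ \Longrightarrow\ s\ge2\ \Longrightarrow\ t\ge2\ \Longrightarrow\ s\le1,$$

so all four inequalities are false. Hence $x_1(0),x_2(0)>1$, and $t\in J_n$ for some $n$. By (7),

$$\xi_n(x_1)\ge\xi_n(x_2)+1/n\ge\xi_n(x_1)+2/n,$$

which is impossible. □

### Part (b)

Let $X_1=X_2=E_1=E_2$ be the subspace of finitely supported vectors in $\ell_2$, and take $K_i$ and $p_i$ as in (a). Put $\rho(x):=[(x(0)-1)(2-x(0))]^+$. For $q\ge1$, put

$$C_q:=\bigcup_{m=0}^{q-1}\big\{x:\ 2^{m-q}\le\min\{1,\rho(x)|x(m)|\}\le2^{m-q+1}\big\}.$$

Each $C_q$ is closed, and each $x$ belongs to only finitely many of these sets. Moreover,

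$$1<x(0)<2,\quad x(m)\ne0\quad\Longrightarrow\quad x\in C_q\text{ for some }q>m.\tag{8}$$

For $\{i,j\}=\{1,2\}$, let $F_i(x_j)$ consist of all $y$ such that $y(q)\ge2^{-q}y(0)$ whenever $x_j\in C_q$, and such that:

- for $i=1$: $y(0)\ge2$ if $x_2(0)\le1$, and $y(0)\le1$ if $x_2(0)\ge2$;
- for $i=2$: $y(0)\le1$ if $x_1(0)\le1$, and $y(0)\ge2$ if $x_1(0)\ge2$.

Each value is defined by finitely many inequalities with linearly independent normals, so (v) holds. When $y(0)\ge2$ is imposed, it is the only constraint, and the best reply is $2e_0$. Otherwise the best reply is $0$. Thus both players are confined, and (vi) holds.

Let $x_j^n\to x_j$ and $y\in F_i(x_j)$. Define $y^n$ by replacing $y(q)$ with $\max\{y(q),2^{-q}y(0)\}$ whenever $x_j^n\in C_q$. Then $y^n\in F_i(x_j^n)$ for large $n$. The change in coordinate $q$ is at most $|y(q)|+2^{-q}|y(0)|$. For fixed $q$ it is eventually zero, since $C_q$ is closed. By dominated convergence, $y^n\to y$, which proves (iv).

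Suppose that $(x_1,x_2)\in\Delta$. A cycle of implications as in (a) shows that $1<x_i(0)<2$ for $i=1,2$. Let $m$ be the largest index in the union of the two supports, say $x_j(m)\ne0$. By (8), the other player's strategy satisfies $x_i(q)>0$ for some $q>m$, a contradiction. □

### Part (c)

**Step 1.** We need two auxiliary maps. For $a\in\mathbb R$, let $M_a$ be the diagonal operator on $\ell_2$ with entries $\min\{1,(ma-1)^+\}$, $m\geq0$. It vanishes for $a\le0$, and the map $(a,z)\mapsto M_az$ is continuous.

Next, the open sets

$$O_m:=\Big\{(\theta,z):\ m\theta>2,\ \sum_{l\ge m}z(l)^2<\theta^{12}\Big\}$$

cover $]0,\infty[\,\times\ell_2$. Take a subordinate locally finite partition of unity $(\varphi_m)$, and let $\gamma(\theta,z)$ be the normalization of $\sum_m\varphi_m(\theta,z)e_m$. Then $\gamma$ is continuous. Considering the least $m$ with $\varphi_m(\theta,z)>0$, we get

$$\|\gamma(\theta,z)\|=1,\qquad\operatorname{supp}\gamma(\theta,z)\subseteq\{m:m>2/\theta\},\qquad|\langle\gamma(\theta,z),z\rangle|\le\theta^6.\tag{9}$$

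Put $\gamma(0,z):=0$. By (9), the function $\langle\gamma(\theta,z),w\rangle$ is continuous on $[0,\infty[\,\times\ell_2\times\ell_2$.

**Step 2.** In $E_1=E_2=\mathbb R^2\oplus\ell_2$, define

$$X_1:=\{(a,u,w):a\ge-\tfrac12,\ u\ge0,\ a+u\le\tfrac12\},\qquad X_2:=\{(b,\theta,z):\theta\ge0\},$$

$$K_1:=[0,\tfrac12]\times\{0\}\times\{0\},\qquad K_2:=[-2,2]\times\{0\}\times\{0\},$$

$$p_1:=a+\tfrac u2-\|w\|,\qquad p_2:=-b-2\theta-\|z\|.$$

The point $x^*:=(\frac12,0,0)\in K_1$ is the unique maximizer of $p_1$ on $X_1$.

Let $\alpha(b,\theta):=0$ for $b\ge0$, and $\alpha(b,\theta):=|b|/(2\max\{|b|,\theta\})$ for $b<0$. This function is lower semicontinuous, and it is continuous except at $(0,0)$. The constraints are

$$F_1(b,\theta,z):=\{(a,u,w)\in X_1:\ a\le\alpha(b,\theta),\ \langle\gamma(\theta,z),w\rangle\ge\theta u\},$$

$$F_2(a,u,w):=\{(b,\theta,z)\in X_2:\ b\ge a-u,\ \theta\ge a^+(a-b),\ \|M_a(z-\theta w)\|\le a^6\}.$$

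The first set contains $0$ and has $(-\frac14,\frac14,\theta\gamma(\theta,z))$ as an interior point. The second contains $(a,0,0)$ and has $(1,1,w)$ as an interior point. So (v) and (vi) hold.

**Step 3.** We verify (iv) and (vii).

Let $(a,u,w)\in F_1(b,\theta,z)$ and $(b_n,\theta_n,z_n)\to(b,\theta,z)$, and write $\gamma_n:=\gamma(\theta_n,z_n)$. The points

$$\big(\min\{a,\alpha(b_n,\theta_n)\},\ u,\ w+(\theta_nu-\langle\gamma_n,w\rangle)^+\gamma_n\big)$$

belong to $F_1(b_n,\theta_n,z_n)$ and converge to $(a,u,w)$.

Now let $(b,\theta,z)\in F_2(a,u,w)$ and $(a_n,u_n,w_n)\to(a,u,w)$, and put $r:=z-\theta w$. If $a>0$, set, for large $n$,

$$r_n:=\frac{a_n^6}{\max\{a_n^6,\|M_{a_n}r\|\}}\,r.$$

If $a\le0$, obtain $r_n$ from $r$ by setting to zero the coordinates $m$ with $ma_n>1$. In both cases $r_n\to r$ and $\|M_{a_n}r_n\|\le a_n^6$. Put

$$b_n:=\max\{b,a_n-u_n\},\qquad\theta_n:=\max\{\theta,a_n^+(a_n-b_n)\}.$$

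The points $(b_n,\theta_n,\theta_nw_n+r_n)$ belong to $F_2(a_n,u_n,w_n)$ and converge to $(b,\theta,z)$. This proves (iv).

Along a convergent sequence in $\Delta$, all the constraints pass to the limit, except possibly $a\le\alpha(b,\theta)$ when the limit has $b=\theta=0$. In that case, $\theta\ge a^+(a-b)$ gives $a\le0=\alpha(0,0)$. So $\Delta$ is closed.

**Step 4.** Let $x_1=(a,u,w)$ and $x_2=(b,\theta,z)$ form a feasible pair at which neither player can improve by moving to a point of $F_i(x_{-i})\cap K_i$. We show that $x_1=x_2=0$.

Suppose first that $a>0$. Then $\alpha(b,\theta)>0$, so $b<0$. The constraints of player 2 give $u>a$ and $\theta>a^2$. Since $x_1\ne x^*$, the point $x^*$ cannot be available to player 1. This means that $\alpha(b,\theta)<\frac12$, that is, $|b|<\theta$. Comparing $x_2$ with $(a,0,0)$ gives

$$2\theta\le a+|b|<a+\theta,$$

so $\theta<a$. By (9), the vector $\gamma:=\gamma(\theta,z)$ therefore satisfies $M_a\gamma=\gamma$. Since $a\le\frac12$, we obtain

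$$a^5<\theta^2u\le\theta\langle\gamma,w\rangle=\langle\gamma,z\rangle-\langle\gamma,M_a(z-\theta w)\rangle\le\theta^6+a^6\le a^5,$$

which is impossible.

Hence $a\le0$. Now the unique best reply of player 2 is $(a-u,0,0)\in K_2$, so this point is $x_2$. If $a-u<0$, then $\alpha(b,\theta)=\frac12$, and player 1 improves by moving to $x^*$. Thus $a=u=0$ and $x_2=0$. Comparing $x_1$ with $0$ gives $w=0$.

This proves (viii), and it shows that the origin is the only candidate for an equilibrium. At the origin, however, player 1 improves by choosing $(0,\frac12,0)\in F_1(0)$. □

## 6 Final remarks

(a) The contrast between Theorems 1.1 and 1.3 can be stated for a single multifunction. Let $X$ be a closed convex subset of a separable Banach space. Let $\Phi:X\to2^X$ be lower semicontinuous, with closed convex values that have interior points and meet a fixed finite-dimensional compact subset of $X$. For every $r\ge2$ there are points $x_1,\dots,x_r$, not necessarily distinct, with

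$$x_2\in\Phi(x_1),\quad\dots,\quad x_r\in\Phi(x_{r-1}),\quad x_1\in\Phi(x_r).$$

To see this, take a continuous selection $\varphi$ of $\Phi$ and apply Theorem 1.1 to $\Phi\circ\varphi^{r-2}$ and $\Phi$. The statement is false for $r=1$, as the product of the three constraints in Theorem 1.3(a) shows.

(b) Theorem 1.1 extends to any finite number of players who split into two groups, provided that each constraint depends only on the strategies of the other group. One merges each group into a single player. Condition (vi) is then needed only for the members of one group.

(c) Separability enters the proof of Theorem 1.1 through the countable bases $\mathcal B_i$, and the finite dimension of $K_2^{(1)}$ enters through Proposition 2.2. We do not know whether either assumption can be removed.
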